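\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\newcommand{\N}{\mathcal{N}}
\newcommand{\prule}{\par\noindent\hrulefill\par\noindent}

\begin{document}
\sloppy

\centerline{\Large\bf Zero-Error Quantum Information Complexity,}
\centerline{\Large\bf Amortized Communication and Entanglement}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
Touchette proved that the quantum information complexity of a bipartite channel equals its amortized quantum communication complexity. His theorem permits an error $\epsilon>0$ on every copy, and it gives the players unlimited entanglement. We determine the rate without the first allowance for all channels, and without either allowance for isometries. Systems are finite dimensional, the inputs are independent copies of a known state, and the number of rounds is unrestricted.

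We show that a protocol with error $\epsilon\le1$ on an input of rank $d$ can be made exact at additional information cost $5\sqrt\epsilon\log(3d/\sqrt\epsilon)$. This is optimal up to a constant factor when $d$ is large in terms of $\epsilon$. It follows that the rate for simulating a channel with vanishing error on the \emph{whole} output is exactly its zero-error quantum information complexity $QIC$.

For an isometry and $E$ ebits per copy, we prove that this rate is $QIC+\max\{0,\Delta-E\}$, where $\Delta$ is the average increase of the two local entropies. For classical functions, we deduce that the rate without prior entanglement is at most twice the rate with unlimited entanglement. The factor two is optimal.
\end{abstract}

\section{Introduction}

Information complexity charges a protocol for what its messages reveal, instead of for their length. Braverman and Rao \cite{BR11} showed that it equals amortized communication. Touchette \cite{Tou14,Tou15} found the quantum counterpart: for every bipartite channel $\N$, input state $\rho$ and error $\epsilon>0$,
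\begin{equation}\label{eq:tou}
QIC(\N,\rho,\epsilon)=AQCC(\N,\rho,\epsilon).
\end{equation}
His definition has since led to nearly optimal \cite{BGKMT15} and then optimal \cite{YZ26} lower bounds for bounded round disjointness. His compression theorem for protocols has been extended to worst-case classical inputs \cite{DDPT26}.

Two features separate (\ref{eq:tou}) from a coding theorem such as state redistribution \cite{DY08,YD09}. The first is that error is measured on each copy separately, so the joint output may be almost perfectly distinguishable from the intended one. If we ask for vanishing error on the joint output, the results of \cite{Tou14} only place the rate between $\lim_{\epsilon\downarrow0}QIC(\N,\rho,\epsilon)$ and $QIC(\N,\rho,0)$. Convexity gives continuity only at positive error, and protocols with unbounded entanglement and interaction do not form a compact set.

For classical protocols computing functions, continuity at zero error was proved by Braverman, Garg, Pankratov and Weinstein \cite{BGPW13}; see also \cite{DFHL16}. Their protocols check the answer after looking at the transcript. A quantum protocol has no transcript, and for a general channel the input is no longer available for a check. Quantum rates with a joint error criterion are known for restricted interaction. Wakakuwa, Soeda and Murao \cite{WSM15} treat bipartite unitaries under two rounds of entanglement-assisted classical communication, with a condition on the decay of the error. Suruga \cite{Sur26} treats total functions on worst-case inputs in the one-way and simultaneous message models. To our knowledge, the general interactive case was open even for independent copies of a known input.

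The second feature is that entanglement is free. Touchette closes \cite{Tou14} by asking how his model compares, in the amortized limit, with the model of Yao \cite{Yao93}, where there is no prior entanglement. For a single instance, entanglement is known to give large savings for relations \cite{HLM25} and in one-way communication \cite{AKLN26}.

\section{Overview of Results}

We first bound the information that can be saved by allowing error (Theorem~\ref{th:cont}). The bound depends only on the error and on the logarithm of the rank of the input. It shows that zero-error quantum information complexity is the exact rate for vanishing joint error, for every channel and input (Theorem~\ref{th:total}). For bounded round protocols we obtain this up to eight additional messages. An example based on inner product shows that the order $\sqrt\epsilon\log d$ is necessary (Theorem~\ref{th:tight}), and that no bound of this kind holds classically.

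The proof never tests for an error. The final pure state of an approximate protocol is close to a purification of the correct output, and we rotate the first state exactly into the second in small steps. Each step applies a global operation to a branch of small weight. In that branch Bob sends his entire memory to Alice. This may take very many qubits, but its information cost is governed by the weight of the branch and the rank of the input.

We then use exact protocols to account for entanglement. An exact protocol for an isometry leaves a garbage state that is independent of the input, so its entanglement can be recovered and reused. This gives the complete trade-off between communication and entanglement for isometries (Theorem~\ref{th:ent}), with state redistribution as a special case. For classical functions it gives a sharp factor of two between the two models (Theorem~\ref{th:fun}). These results answer Touchette's question for these two classes of tasks, at vanishing error.

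Several ingredients come from earlier work. Slow rotations with a rarely occupied branch underlie interaction-free measurement \cite{KWHZK95} and the low-information protocol for AND presented in \cite{BGKMT15}. Our path of states, and the idea of paying only for the weight of the active branch, appear in quantum query complexity \cite{BRo15,BY23}. The bounded round variant uses a linear combination of operations \cite{CW12}. Reusing a catalyst over successive blocks is standard \cite{DHW08}, as is running a protocol backward to clean it \cite{CvDNT98}. A square root effect for AND, related to Theorem~\ref{th:tight}, appears in \cite[Remark 2.3]{BGKMT15} and in \cite{YZ26}.

\paragraph{Organization.} Section~\ref{sec:prel} fixes the model and lists the results we import. Section~\ref{sec:flow} records two ways of accounting for a message. The theorems on channels are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:prop}. Section~\ref{sec:fun} treats functions, and Section~\ref{sec:concl} discusses what is not settled here.

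\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Information Theory}

All registers are finite dimensional, logarithms are in base two, and $h$ is the binary entropy. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the Euclidean norm. For a vector $\ket\beta$, not necessarily normalized, $\beta^R$ is the marginal of $\kb\beta$ on $R$. An ebit is a maximally entangled pair of qubits. The following facts can be found in \cite{Wilde}.

For a pure state on four registers $ABCR$,
\begin{equation}\label{eq:dual}
H(C|A)=-H(C|BR),\qquad I(C;R|A)=I(C;R|B).
\end{equation}
For every state, $0\le I(C;R|B)\le2H(R)$, and $I(C;R|B)\le H(C)$ if $C$ is classical. Conditioning on a classical register amounts to averaging. Weak monotonicity states that $H(C|A)+H(C|B)\ge0$ for disjoint registers $A,B,C$.

Two vectors in $R\otimes A$ with the same marginal on $R$ differ by a unitary on $A$. Uhlmann's theorem and the Fuchs--van de Graaf inequality give an approximate version. Suppose that $\|\sigma-\sigma'\|_1\le\epsilon$ and that $\ket\phi$ purifies $\sigma$, with a purifying register at least as large as the purified one. Then $\sigma'$ has a purification $\ket{\phi'}$ on the same registers with $\langle\phi|\phi'\rangle\ge1-\epsilon/2$, and hence
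\begin{equation}\label{eq:uhl}
\|\ket\phi-\ket{\phi'}\|\le\sqrt\epsilon .
\end{equation}

\subsection{Quantum Communication Model}

We use the model of \cite{Tou14}. A bipartite channel $\N$ maps $A_{in}B_{in}$ to $A_{out}B_{out}$. The input $\rho$ is purified by a register $R$ that neither player can touch, and output states such as $\N(\rho)$ include $R$.

In a protocol $\Pi$, the players share a pure state independent of the input, apply local unitaries, and exchange registers $C_1,\dots,C_M$. They alternate, with Alice first and Bob last, and a message may be one-dimensional. Local ancillas in a fixed pure state are free. At the end they discard registers $A'$ and $B'$. Until then the global state is pure and the protocol can be run backward. Let $A_i,B_i$ be everything the two players hold while $C_i$ is in transit. The communication and information costs are
\[
QCC(\Pi)=\sum_i\log\dim C_i,\qquad QIC(\Pi,\rho)=\sum_i\tfrac12I(C_i;R|B_i).
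\]
By (\ref{eq:dual}) we may condition on $A_i$ instead of $B_i$ in any term, so this is the definition of \cite{Tou14}. Both costs add when one protocol is continued by another.

The error of $\Pi$ is $\|\Pi(\rho)-\N(\rho)\|_1$. The infima of the two costs over protocols with error at most $\epsilon$ are $QCC(\N,\rho,\epsilon)$ and $QIC(\N,\rho,\epsilon)$. A protocol with error zero is \emph{exact}. One exact protocol without entanglement is the \emph{trivial} one: Alice sends $A_{in}$, and Bob applies $\N$ and returns $A_{out}$. A superscript $M$, always even and positive, restricts a quantity to $M$-message protocols.

A protocol for $\N^{\otimes n}$ on $\rho^{\otimes n}$ has \emph{error $\epsilon$ per copy} if each of its $n$ output marginals is within $\epsilon$ of $\N(\rho)$. The amortized complexity $AQCC(\N,\rho,\epsilon)$ is the limit superior of $1/n$ times the least communication cost of such a protocol. We study the following more demanding task.

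\begin{definition}
The \emph{total-error amortized complexity} of $\N$ on $\rho$ is
\[
TQCC(\N,\rho)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\,QCC(\N^{\otimes n},\rho^{\otimes n},\epsilon).
\]
For $E\ge0$, we define $TQCC_E(\N,\rho)$ in the same way, with the shared state restricted to $\lfloor nE\rfloor$ ebits. Thus $TQCC_0$ is the rate in Yao's model.
\end{definition}

Besides (\ref{eq:tou}), we use Lemma 1, Lemma 2 and Corollary 3 of \cite{Tou14}, in the following form.
\begin{enumerate}
\item[(T1)] $QIC(\Pi,\rho)\le QCC(\Pi)$.
\item[(T2)] Let $\Pi$ have $M$ messages and let $\epsilon,\delta>0$. For all large $n$, some $M$-message protocol implements $\Pi^{\otimes n}$ on $\rho^{\otimes n}$ with total error at most $\epsilon$ and communication at most $n(QIC(\Pi,\rho)+\delta)$.
\item[(T3)] If $\Pi_n$ has $M$ messages and error $\epsilon$ per copy, then $QIC(\Pi_n,\rho^{\otimes n})\ge n\,QIC^M(\N,\rho,\epsilon)\ge n\,QIC(\N,\rho,\epsilon)$.
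\end{enumerate}

\section{The Flow of Information and of Entropy}\label{sec:flow}

Write $\mathsf A$ and $\mathsf B$ for everything the players hold at a time when no message is in transit. Let $K,L$ be disjoint registers held by neither player. Local unitaries do not change $I(K;L\mathsf B)$, and message $i$ changes it by $\pm I(C_i;K|LB_i)$. Therefore
\begin{equation}\label{eq:flow}
I(K;L\mathsf B)_{\rm end}-I(K;L\mathsf B)_{\rm start}\le\sum_iI(C_i;K|LB_i),
\end{equation}
and likewise for Alice. This is a form of the information flow lemma of Lauri\`ere and Touchette \cite{LT17}. If $K$ and $L$ are parts of $R$, the chain rule bounds the right side by $2\,QIC(\Pi,\rho)$.

To follow entanglement we use the average local entropy $P=\frac12(H(\mathsf A)+H(\mathsf B))$. Consider a message $C$, with $S$ kept by the sender and $T$ held by the receiver. By (\ref{eq:dual}), its information cost $q$ and the change $e$ that it causes in $P$ are
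\begin{equation}\label{eq:qe}
q=\tfrac12\big(H(C|T)+H(C|S)\big),\qquad e=\tfrac12\big(H(C|T)-H(C|S)\big).
\end{equation}
Thus $q+e=H(C|T)\le\log\dim C$. Summing over messages strengthens (T1) whenever $P$ grows:
\begin{equation}\label{eq:ent}
QCC(\Pi)\ge QIC(\Pi,\rho)+P_{\rm end}-P_{\rm start}.
\end{equation}

\section{Zero-Error Information and Amortized Communication}\label{sec:main}

The quantities in (\ref{eq:qe}) are the communication and entanglement rates of state redistribution.

\begin{theorem}[State redistribution \cite{DY08,YD09}]\label{th:sr}
Let $\ket\phi^{SCTR}$ be a pure state, let $q,e$ be as in (\ref{eq:qe}), and let $\epsilon,\delta>0$. For all large $m$, there is a one-message protocol that transfers $C^{\otimes m}$ to the receiver with the following properties. It sends at most $m(q+\delta)$ qubits and starts with $a\le m(|e|+\delta)$ ebits. Its output is within $\epsilon$ in trace norm of $\phi^{\otimes m}$ together with $b$ ebits, where $a-b\le m(e+\delta)$.
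\end{theorem}

We can now state our results for channels. The first says that error saves little information.

\begin{theorem}\label{th:cont}
For every bipartite channel $\N$, every input $\rho$ of rank $d$ and every $\epsilon\in(0,1]$,
\[
0\le QIC(\N,\rho,0)-QIC(\N,\rho,\epsilon)\le5\sqrt\epsilon\,\log\frac{3d}{\sqrt\epsilon}.
\]
\end{theorem}

The second is the total-error form of (\ref{eq:tou}).

\begin{theorem}\label{th:total}
For every bipartite channel $\N$ and every input $\rho$,
\[
TQCC(\N,\rho)=QIC(\N,\rho,0)=\lim_{\epsilon\downarrow0}AQCC(\N,\rho,\epsilon).
\]
For $M$-message protocols, $QIC^{M+8}(\N,\rho,0)\le TQCC^M(\N,\rho)\le QIC^M(\N,\rho,0)$.
\end{theorem}

The third concerns a channel given by an isometry $V$ from $A_{in}B_{in}$ to $A_{out}B_{out}$. Put
\[
\Delta(V,\rho)=\tfrac12\big(H(A_{out})+H(B_{out})\big)_{V(\rho)}-\tfrac12\big(H(A_{in})+H(B_{in})\big)_\rho .
\]

\begin{theorem}\label{th:ent}
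For every bipartite isometry $V$, every input $\rho$ and every $E\ge0$,
\[
TQCC_E(V,\rho)=QIC(V,\rho,0)+\max\{0,\ \Delta(V,\rho)-E\}.
\]
\end{theorem}

When $\Delta\le0$, information therefore equals amortized communication with vanishing total error and no prior entanglement. This covers the exchange of the two input registers on any state. It also covers every unitary on $A_{in}\otimes B_{in}$ on the maximally mixed input, and every phase $(-1)^{f(x,y)}$ on any classical input distribution.

\section{Properties of Zero-Error Information Complexity}\label{sec:prop}

\subsection{Operations on a branch of small weight}

\begin{lemma}\label{lem:branch}
Suppose that Alice holds a qubit $F$ and a register $A$, Bob holds $B$, and the global state is
\[
\ket0^F\ket\alpha^{RAB}+\ket1^F\ket\beta^{RAB},
\]
with marginal on $R$ of rank at most $d$. Let $w=\|\ket\beta\|^2$, and let $\ket{\beta'}^{RAB}$ satisfy $\beta'^R=\beta^R$. There is a four-message protocol that produces $\ket0\ket\alpha+\ket1\ket{\beta'}$ exactly and restores its ancillas. Its information cost is at most $h(w)+2w\log d$.
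\end{lemma}

\begin{proof}
Choose a unitary $W$ on $AB$ with $W\ket\beta=\ket{\beta'}$. Bob has an ancilla $C$, isomorphic to $B$, in state $\ket0$.

\prule
Protocol for the branch $F=1$:\\
-Alice copies $F$ into a qubit $F'$ with a controlled NOT, and sends $F'$.\\
-Controlled on $F'=1$, Bob swaps $B$ and $C$. He sends $C$.\\
-Controlled on $F=1$, Alice applies $W$ to $AC$. She returns $C$.\\
-Controlled on $F'=1$, Bob swaps $B$ and $C$ again. He returns $F'$, and Alice resets it with a controlled NOT.
\prule

The final state is as claimed. We evaluate each cost by conditioning on Bob's memory. Alice always keeps $F$, so $F'$ is classical in all the marginals involved.

The first and last messages each cost at most $\frac12H(F')=\frac12h(w)$. Each of the other two costs $\frac12I(C;R|BF')$, which is an average over the value of $F'$. For $F'=0$, the register $C$ is pure and contributes nothing. For $F'=1$, the state of $R$ has rank at most $d$, so $\frac12I(C;R|B)\le\log d$. These two messages therefore cost at most $w\log d$ each.
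\end{proof}

\subsection{Exact correction of a small error}

\begin{lemma}\label{lem:rot}
Let $\ket\phi,\ket{\phi'}$ be unit vectors in $R\otimes A\otimes B$ with the same marginal on $R$, of rank $d$. Suppose that $\|\ket\phi-\ket{\phi'}\|\le\eta$, where $0<\eta\le1$. A protocol with $4\lceil\pi/\eta\rceil$ messages turns $\ket\phi$ exactly into $\ket{\phi'}$, at information cost at most $5\eta\log(3d/\eta)$.
\end{lemma}

\begin{proof}
Give Alice a qubit $F$, and define
\[
\ket{\Psi_t}=\cos t\,\ket0^F\ket\phi+\sin t\,\ket1^F\ket{\phi'},\qquad 0\le t\le\pi/2 .
\]
All these states have marginal $\phi^R$. The players start in $\ket{\Psi_0}$ and must reach $\ket{\Psi_{\pi/2}}$. They do so in $k=\lceil\pi/\eta\rceil$ equal steps.

Consider the step from $s$ to $t=s+\pi/(2k)$. Let $G_t$ be the rotation of $F$ given by $G_t\ket0=\cos t\ket0-\sin t\ket1$ and $G_t\ket1=\sin t\ket0+\cos t\ket1$. Put $u=\cos s\sin t$ and $v=\sin s\cos t$. Expanding gives
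\[
G_t\ket{\Psi_s}=\ket0\ket\alpha+\ket1\ket\beta,\qquad
G_s\ket{\Psi_t}=\ket0\ket\alpha+\ket1\ket{\beta'},
\]
with the same vector $\ket\alpha=\cos s\cos t\ket\phi+\sin s\sin t\ket{\phi'}$ in both, and with
\[
\ket\beta=v\ket{\phi'}-u\ket\phi,\qquad \ket{\beta'}=u\ket{\phi'}-v\ket\phi .
\]
Both $\beta^R$ and $\beta'^R$ equal $\phi^R-\alpha^R$. So Alice applies $G_t$, the players run Lemma~\ref{lem:branch}, and Alice applies $G_s^{-1}$. This turns $\ket{\Psi_s}$ exactly into $\ket{\Psi_t}$.

We have $u-v=\sin(t-s)\le\eta/2$ and $0\le uv=\frac14\sin2s\sin2t\le\frac14$. The weight of the active branch is therefore
\[
\|\ket\beta\|^2=(u-v)^2+uv\,\|\ket\phi-\ket{\phi'}\|^2\le\eta^2/2 .
\]
The function $h$ increases on $[0,\frac12]$ and satisfies $h(w)\le w\log(\mathrm e/w)$. Also $k\le(\pi+1)/\eta$. The total information cost is thus at most
\[
k\big(h(\eta^2/2)+\eta^2\log d\big)\le k\eta^2\log\frac{\sqrt{2\mathrm e}\,d}{\eta}\le5\eta\log\frac{3d}\eta .\qedhere
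\]
\end{proof}

Eight messages suffice if the cost may depend on the spectrum of the input.

\begin{lemma}\label{lem:eight}
In the setting of Lemma~\ref{lem:rot}, let $\lambda$ be the least nonzero eigenvalue of $\phi^R$, and suppose that $\kappa=\eta/\sqrt\lambda\le\frac14$. An eight-message protocol turns $\ket\phi$ exactly into $\ket{\phi'}$, at information cost at most $2h(2\kappa)+6\kappa\log d$.
\end{lemma}

\begin{proof}
Let $\ket\zeta=(\ket{\phi'}-\ket\phi)/\kappa$. The operator $\zeta^R$ has trace at most $\lambda$, and its support lies in that of $\phi^R$. Hence $\zeta^R\le\phi^R$. Since $\dim AB\ge d$, there is a vector $\ket\xi^{RAB}$ with $\xi^R=\phi^R-\zeta^R$.

Alice prepares a qubit $F$ in the state $\ket\tau=(\ket0+\sqrt\kappa\ket1)/\sqrt{1+\kappa}$ and a qubit $J$ in the state $\ket0$. In the branch $F=1$, which has weight at most $\kappa$, the players use Lemma~\ref{lem:branch} to replace $\ket0^J\ket\phi$ by $\ket0^J\ket\zeta+\ket1^J\ket\xi$. The component of the resulting state along $\ket\tau^F\ket0^J$ is
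\[
\frac{\ket\phi+\kappa\ket\zeta}{1+\kappa}=\frac{\ket{\phi'}}{1+\kappa}.
\]
The remaining component therefore has marginal $w\phi^R$, where $w=1-(1+\kappa)^{-2}\le2\kappa$. Alice coherently marks this component with a third qubit. A second use of Lemma~\ref{lem:branch} replaces it by $\sqrt w\,\ket\tau\ket0\ket{\phi'}$. The final state is $\ket{\phi'}$ in product with Alice's three qubits. Adding the two costs gives the bound.
\end{proof}

\subsection{Information and entropy lower bound communication}

\begin{lemma}\label{lem:conv}
For an isometry $V$ and an input $\rho$, there is a function $\omega$ with $\lim_{\epsilon\downarrow0}\omega(\epsilon)=0$ such that the following holds for all $n$. If $\Pi_n$ has error $\epsilon$ per copy, and its shared state has entanglement entropy at most $nE$, then
\[
\frac1nQCC(\Pi_n)\ge QIC(V,\rho,\epsilon)+\Delta(V,\rho)-E-\omega(\epsilon).
\]
\end{lemma}

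\begin{proof}
Initially $P\le\frac n2(H(A_{in})+H(B_{in}))+nE$. At the end, the chain rule and weak monotonicity give
\[
H(\mathsf A)\ge\sum_{j=1}^nH(A_{out}^j|A_{out}^1\cdots A_{out}^{j-1}A')\ge-\sum_{j=1}^nH(A_{out}^j|B_{out}^jR^j).
\]
Each term of the last sum is evaluated on a state within $\epsilon$ of $V(\rho)$, in a space independent of $n$ and of the protocol. Since $V(\rho)$ is pure, it satisfies $-H(A_{out}|B_{out}R)=H(A_{out})$. Continuity of entropy gives $H(\mathsf A)\ge n(H(A_{out})_{V(\rho)}-\omega(\epsilon))$ for a suitable $\omega$, and the same argument applies to Bob. Thus $P_{\rm end}-P_{\rm start}\ge n(\Delta-E-\omega(\epsilon))$. Now apply (\ref{eq:ent}) and (T3).
\end{proof}

\subsection{Compression with recycled entanglement}

\begin{lemma}\label{lem:code}
If $\Pi$ is an exact protocol for an isometry $V$ on $\rho$, then for every $E\ge0$,
\[
TQCC_E(V,\rho)\le QIC(\Pi,\rho)+\max\{0,\ \Delta(V,\rho)-E\}.
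\]
\end{lemma}

\begin{proof}
The output $V(\rho)$ is pure, so the final state of $\Pi$ is $V(\rho)\otimes\gamma^{A'B'}$ for a pure state $\gamma$. We modify $\Pi$ in two places, adding one-dimensional messages as needed. At the start, Alice prepares the shared state herself and sends Bob his part. At the end, Bob sends $B'$ to Alice.

Each new message is in product with $R$ and Bob's memory taken together, so the information cost is unchanged. The modified protocol starts without a shared state and ends with $\gamma$ in Alice's hands. If it has $M$ messages, with parameters $q_i,e_i$ as in (\ref{eq:qe}), then
\[
\sum_iq_i=QIC(\Pi,\rho),\qquad\sum_ie_i=P_{\rm end}-P_{\rm start}=\Delta .
\]
Fix $\epsilon,\delta>0$ and an integer $k\ge1$. Put $\Delta^+=\max\{0,\Delta\}$, $L=\sum_i(|e_i|+\delta)$ and $m=\lfloor n/k\rfloor$.

\prule
Protocol $\Pi_n$:\\
-The players need a stock of $\lceil km(\Delta^++M\delta)+mL\rceil$ ebits. If they have fewer, Alice creates the missing ones, sending one qubit for each.\\
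-They process $k$ blocks of $m$ copies, one block after another. Within a block they apply the local unitaries of $\Pi$ to all copies, and transfer each message by Theorem~\ref{th:sr} with error $\epsilon/(kM)$. Ebits are taken from the stock and returned to it.\\
-They use the trivial protocol on the remaining $n-km<k$ copies.
\prule

A block withdraws at most $mL$ ebits in all, and its net consumption is at most $m(\Delta+M\delta)$. Hence the stock is never exhausted.

Compare $\Pi_n$ with the ideal process in which every transfer, and every returned ebit, is perfect. Applied to the ideal state, each of the $kM$ transfers makes an error of at most $\epsilon/(kM)$. All later operations are channels and cannot increase it. By the triangle inequality, the total error is at most $\epsilon$.

Counting the transfers and the missing ebits gives
\[
\limsup_{n\to\infty}\frac1nQCC(\Pi_n)\le QIC(\Pi,\rho)+M\delta+\max\{0,\ \Delta^++M\delta+L/k-E\}.
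\]
Let $k\to\infty$ and $\delta\to0$. Since $E\ge0$, we have $\max\{0,\Delta^+-E\}=\max\{0,\Delta-E\}$. The resulting bound holds for every $\epsilon>0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:cont}, \ref{th:total} and \ref{th:ent}}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
The first inequality is immediate. For the second, let $\Pi$ have error at most $\epsilon$, and let $\ket\phi$ be its final state on $RA_{out}B_{out}A'B'$. Enlarge $A'$ by a pure ancilla if necessary. By (\ref{eq:uhl}), the state $\N(\rho)$ has a purification $\ket{\phi'}$ on the same registers within $\sqrt\epsilon$ of $\ket\phi$. Neither $\Pi$ nor $\N$ acts on $R$, so $\phi^R=\phi'^R=\rho^R$, which has rank $d$.

Continue $\Pi$ with Lemma~\ref{lem:rot}, taking $A=A_{out}A'$, $B=B_{out}B'$ and $\eta=\sqrt\epsilon$. The combined protocol is exact, and its information cost is at most $QIC(\Pi,\rho)+5\sqrt\epsilon\log(3d/\sqrt\epsilon)$. Take the infimum over $\Pi$.
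\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:total}]
If $\Pi$ is exact, then $\Pi^{\otimes n}(\rho^{\otimes n})=\N^{\otimes n}(\rho^{\otimes n})$, so (T2) gives $TQCC(\N,\rho)\le QIC(\N,\rho,0)$. Conversely, total error $\epsilon$ implies error $\epsilon$ per copy. By (T1) and (T3), for every $n$,
\[
\frac1nQCC(\N^{\otimes n},\rho^{\otimes n},\epsilon)\ge QIC(\N,\rho,\epsilon).
\]
By Theorem~\ref{th:cont}, the right side tends to $QIC(\N,\rho,0)$ as $\epsilon\downarrow0$. Together with (\ref{eq:tou}), this proves both equalities.

With $M$ messages, the same uses of (T1)--(T3) give
\[
\lim_{\epsilon\downarrow0}QIC^M(\N,\rho,\epsilon)\le TQCC^M(\N,\rho)\le QIC^M(\N,\rho,0).
\]
Repeat the proof of Theorem~\ref{th:cont} with Lemma~\ref{lem:eight} in place of Lemma~\ref{lem:rot}. The added cost depends only on $\rho$ and $\epsilon$, and tends to zero with $\epsilon$. So the limit on the left is at least $QIC^{M+8}(\N,\rho,0)$.
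\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ent}]
For the upper bound, take the infimum over $\Pi$ in Lemma~\ref{lem:code}. For the lower bound, Theorem~\ref{th:total} gives $TQCC_E(V,\rho)\ge QIC(V,\rho,0)$. Letting $\epsilon\downarrow0$ in Lemma~\ref{lem:conv} and using Theorem~\ref{th:cont} gives $TQCC_E(V,\rho)\ge QIC(V,\rho,0)+\Delta-E$.
\end{proof}

\section{Quantum Information Complexity of Functions}\label{sec:fun}

\subsection{Functions Without Prior Entanglement}

Let $(X,Y)$ have distribution $\mu$ on a finite set. The input is $\rho_\mu=\sum_{x,y}\mu(x,y)\kb x\otimes\kb y$, with purification $\sum_{x,y}\sqrt{\mu(x,y)}\ket x\ket y\ket x^{R_X}\ket y^{R_Y}$. Let $f=(f_A,f_B)$ be a pair of functions with values in a finite set $\mathcal Z$. Only their values on the support of $\mu$ matter, so partial functions are included. The channel $\N_f$ measures $x$ and $y$, and outputs $f_A(x,y)$ to Alice and $f_B(x,y)$ to Bob. We also use the isometry
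\[
V_f:\ \ket x\ket y\mapsto\ket{x,f_A(x,y)}\ket{y,f_B(x,y)} .
\]
Writing $F_A=f_A(X,Y)$ and $F_B=f_B(X,Y)$, we have
\[
\Delta_f:=\Delta(V_f,\rho_\mu)=\tfrac12\big(H(F_A|X)+H(F_B|Y)\big)\ge0 .
\]

\begin{theorem}\label{th:fun}
For every $f$ and $\mu$,
\[
QIC(\N_f,\rho_\mu,0)+\Delta_f\le TQCC_0(\N_f,\rho_\mu)\le2\,QIC(\N_f,\rho_\mu,0)=2\,TQCC(\N_f,\rho_\mu).
\]
The factor two cannot be reduced.
\end{theorem}

Cleaning a protocol doubles its length, and Theorem~\ref{th:ent} charges a further $\Delta_f$. The next lemma shows that the backward run saves at least this much information.

\begin{lemma}\label{lem:clean}
$QIC(V_f,\rho_\mu,0)+\Delta_f\le2\,QIC(\N_f,\rho_\mu,0)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be exact for $\N_f$. On each $(x,y)$ in the support of $\mu$, its output registers end in the basis state $\ket{f_A(x,y)}\ket{f_B(x,y)}$. The players run $\Pi$, coherently copy their outputs into new registers $F_A,F_B$, and run $\Pi$ backward. This restores the inputs and the shared state, so it implements $V_f$ exactly.

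Consider the pure state on $RF_AF_BA_iB_iC_i$ while $C_i$ travels back. It is obtained from the corresponding state of the forward run by the isometry $\ket{xy}^R\mapsto\ket{xy}^R\ket{f_A(x,y)}\ket{f_B(x,y)}$. So twice the forward cost of $C_i$ equals
\begin{align*}
I(C_i;RF_AF_B|B_i)&=I(C_i;F_B|B_i)+I(C_i;R|B_iF_B)+I(C_i;F_A|B_iF_BR)\\
&=I(C_i;F_B|B_i)+I(C_i;R|B_iF_B)+I(C_i;F_A|A_i),
\end{align*}
by the chain rule and (\ref{eq:dual}). The middle term is twice the backward cost.

View $F_B$ as part of the reference in the forward run. Then $I(F_B;\mathsf B)$ starts at $I(F_B;Y)$ and ends at $H(F_B)$. By (\ref{eq:flow}), $\sum_iI(C_i;F_B|B_i)\ge H(F_B|Y)$. In the same way, $\sum_iI(C_i;F_A|A_i)\ge H(F_A|X)$. The backward run therefore costs at most $QIC(\Pi,\rho_\mu)-\Delta_f$. Add the forward cost and take the infimum over $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fun}]
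Discarding $x$ and $y$ turns $V_f$ into $\N_f$. Hence $TQCC_0(\N_f,\rho_\mu)\le TQCC_0(V_f,\rho_\mu)$, and the upper bound follows from Theorem~\ref{th:ent} and Lemma~\ref{lem:clean}. The equality is Theorem~\ref{th:total}.

For the lower bound, let $\Pi_n$ have total error at most $\epsilon$ and no prior entanglement. We may assume that the players first set aside coherent copies of their inputs. The only effect on the output is to dephase $R$. This leaves the target state unchanged, so the error does not increase.

Write Alice's final memory as her copy of $X^n$ and a remainder $W$. After measuring $R$, which does not affect her marginal, $X^n$ and $F_A^n$ are classical. Measuring her output yields $F_A^n$ except with probability $\epsilon/2$. By Fano's inequality,
\begin{align*}
H(\mathsf A)_{\rm end}-nH(X)&=H(W|X^n)\ge I(F_A^n;W|X^n)\\
&\ge nH(F_A|X)-1-\tfrac\epsilon2n\log|\mathcal Z| .
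\end{align*}
The same holds for Bob. Then (\ref{eq:ent}) and (T3) give
\[
\frac1nQCC(\Pi_n)\ge QIC(\N_f,\rho_\mu,\epsilon)+\Delta_f-\frac1n-\frac\epsilon2\log|\mathcal Z| .
\]
Let $n\to\infty$ and then $\epsilon\downarrow0$, using Theorem~\ref{th:cont}.

Finally, let $X$ be a uniform bit, let $Y$ and $f_A$ be constant, and let $f_B=x$. Then $\Delta_f=\frac12$, and sending a copy of $x$ has information cost $\frac12$. The two bounds force $QIC(\N_f,\rho_\mu,0)=\frac12$ and $TQCC_0(\N_f,\rho_\mu)=1$.
\end{proof}

\subsection{The Square Root Is Necessary}

Let $IP$ be the task in which Bob must output $x\cdot y\bmod2$, for $x,y\in\{0,1\}^\ell$.

\begin{theorem}\label{th:tight}
For every $\epsilon\in(0,1]$ and $\ell\ge2$, there is a distribution $\mu$ of full support, so that $\rho_\mu$ has rank $d=4^\ell$, with
\[
QIC(\N_{IP},\rho_\mu,\epsilon)=0,\qquad QIC(\N_{IP},\rho_\mu,0)\ge\tfrac18\sqrt\epsilon\log d-1 .
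\]
\end{theorem}

This matches Theorem~\ref{th:cont} up to a constant factor whenever $\sqrt\epsilon\log d\ge16$.

\begin{proof}
Put $D=2^\ell$. Choose $a>b\ge0$ with $a-b=\sqrt\epsilon$ and $a+b=\sqrt{2-\epsilon}$. Then $a^2+b^2=1$ and $a^2-b^2\ge\sqrt\epsilon$. Define
\[
\Gamma_{a,b}(x,y)=\frac{a+b(-1)^{x\cdot y}}{D\sqrt Z},\qquad Z=1+\frac{2ab}D\in\Big[1,\,1+\frac1D\Big].
\]
Since $\sum_{x,y}(-1)^{x\cdot y}=D$, the numbers $\mu(x,y)=\Gamma_{a,b}(x,y)^2$ form a distribution. Fewer than $D^2/2$ pairs have inner product one, and each has probability at most $\epsilon/D^2$. So always answering zero has error at most $\epsilon$ in trace norm, and needs no communication.

Now let $\Pi$ be exact. The players run $\Pi$, Bob multiplies the state by $-1$ if his output is one, and they run $\Pi$ backward. The backward states differ from the forward states by a unitary on $R$, so the total information cost is $2\,QIC(\Pi,\rho_\mu)$. The effect is to replace the amplitudes $\Gamma_{a,b}$ of the purified input by $\Gamma_{b,a}$.

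At the start and at the end, the shared state is in product with the rest, and we may ignore it. Alice holds $x$, so $R_X$ is classical in the marginal on $R_XR_YB_{in}$, and $R_YB_{in}$ is pure given $x$. Thus $I(R_X;R_Y\mathsf B)=H(R_YB_{in})$. At the start this is the entropy $S_{a,b}$ of the matrix square of $\Gamma_{a,b}$, and at the end it is $S_{b,a}$. By (\ref{eq:flow}),
\[
S_{b,a}-S_{a,b}\le4\,QIC(\Pi,\rho_\mu).
\]

Let $u$ be the uniform unit vector and $\mathcal H$ the orthogonal Hadamard matrix. Then $\Gamma_{a,b}=(a\,uu^T+b\,\mathcal H/\sqrt D)/\sqrt Z$. The span of $u$ and $\mathcal Hu$ is two-dimensional and invariant. On its orthogonal complement, the square of $\Gamma_{a,b}$ is $b^2/(DZ)$ times the identity. So $D-2$ equal eigenvalues carry total weight $p_b=(D-2)b^2/(DZ)$, and there are two other eigenvalues. Consequently
\[
p_b\log(D-2)\le S_{a,b}\le p_b\log(D-2)+2,
\]
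and the same holds with $a$ and $b$ exchanged. Using $\log(D-2)\ge\ell-1$ and $3(\ell-1)\le D+1$, we get
\[
S_{b,a}-S_{a,b}\ge\sqrt\epsilon\,\frac{D-2}{D+1}(\ell-1)-2\ge\sqrt\epsilon\,(\ell-2)-2\ge\sqrt\epsilon\,\ell-4 .
\]
Hence $QIC(\Pi,\rho_\mu)\ge\sqrt\epsilon\,\ell/4-1$, as claimed.
\end{proof}

\begin{remark}
\rm The same example shows that Theorem~\ref{th:cont} has no classical analogue. Take an exact classical protocol and let Bob announce the answer, at a cost of at most one bit. Each transcript $\tau$ then determines a monochromatic rectangle, which has at most $2^\ell$ entries by Lindsey's lemma. So $H(X|Y\tau)+H(Y|X\tau)\le\ell$. On the other hand, $\mu\le2/D^2$ gives $H(X|Y)+H(Y|X)\ge2\ell-2$. The zero-error classical information complexity is thus at least $\ell-3$, however small $\epsilon$ is.
\end{remark}

\section{Conclusion}\label{sec:concl}

Zero-error quantum information complexity is the optimal rate for simulating a bipartite channel on independent copies of a known input, with free entanglement and vanishing error on the whole output. For isometries it also determines the rate for every supply of ebits. For functions it determines the rate in Yao's model within a factor of two.

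These results have limits. We do not prove a strong converse: at a fixed total error $\epsilon\le1$, we locate the rate only within the additive term of Theorem~\ref{th:cont}. We do not know whether the eight additional messages in Theorem~\ref{th:total} can be avoided. Like (\ref{eq:tou}), our formulas involve a single copy of the task but an infimum over protocols of unbounded size, so they do not by themselves give an algorithm.

We also have no exact formula in Yao's model beyond isometries. Theorem~\ref{th:fun} cannot extend to all channels, since the channel that outputs one ebit has information complexity zero and, by Theorem~\ref{th:ent}, unassisted rate one. It would be interesting to know where the rate of a given function lies between the two bounds of Theorem~\ref{th:fun}.

\end{document}
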